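# Stationarity of asymmetric linear double autoregression under large leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the leverage effect in an asymmetric linear double autoregression can be before strict stationarity is lost. The answer depends on the dominant root of the autoregressive polynomial. For every order and almost every conditional mean, the stationarity region is unbounded in the volatility coefficients if and only if this root lies in $[0,1]$. If it lies in $[0,1)$ and the volatility responds only to negative observations, the process is geometrically ergodic however strong the response is. If it lies outside $[0,1]$, one sufficiently large volatility coefficient makes the process explode, whatever the others are. When the root lies in $(0,1]$ and the response to positive observations has a small size $\epsilon$, the critical leverage is doubly exponential in $\epsilon^{-2}$ for normal innovations. The exact constant in this law is given by a deterministic control problem.

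## 1 Introduction

Double autoregressive (DAR) models let the conditional mean and the conditional scale of a time series depend on the same lagged observations. Their inference needs only strict stationarity and a fractional moment, which makes them attractive for heavy-tailed data; see Ling (2007) and Zhu, Zheng and Li (2018). To allow for leverage effects, Tan and Zhu (2020) combined the linear DAR model with the threshold volatility of Zakoïan (1994). Their asymmetric linear DAR model of order $p$ is
$$
y_t=\sum_{i=1}^p\alpha_iy_{t-i}+\sigma_t\eta_t,\qquad 
\sigma_t=\omega+\sum_{i=1}^p\left(\beta_{i+}y_{t-i}^+-\beta_{i-}y_{t-i}^-\right),\tag{1.1}
$$
where $\omega>0$, $\beta_{i\pm}\ge0$, $y^+=\max\{0,y\}$ and $y^-=\min\{0,y\}$.

Estimated asymmetries can be extreme. For the S&P500 Index, Tan and Zhu obtain $0.044$ and $0.001$ for $\beta_{1+}$ and $\beta_{2+}$, against $0.415$ and $0.248$ for $\beta_{1-}$ and $\beta_{2-}$. Frederiksen and Vilandt (2026) report similar one-sided responses in GARCH models. We call the case $\beta_{1+}=\cdots=\beta_{p+}=0$ *pure leverage*. Without a conditional mean, pure leverage cannot destroy stationarity, because $p$ consecutive positive innovations reset the volatility to $\omega$. With a conditional mean there is no such reset, and the mean itself can turn a large positive value into a large negative one. It is therefore natural to ask which conditional means can withstand arbitrarily large leverage.

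Existing results do not answer this beyond order one. The sufficient condition of Tan and Zhu (2020, Theorem 1) takes the worse of the two signs at each lag, so it covers only a bounded set of volatility coefficients. The closest work is Cline and Pu (2004), who show that the sign of a Lyapunov exponent separates ergodic from transient threshold AR-ARCH models; see also Cline (2007). Their exponent is explicit at order one (their Example 4.1), where the phenomena studied here can be read off from it. At higher orders it generally has to be simulated, one parameter value at a time. Moreover, their Assumption A.5 excludes pure leverage, under which the volatility is constant on a whole orthant. This paper makes three contributions, each valid at every order.

First, Section 2 shows that a stationary autoregression with a positive dominant root remains geometrically ergodic under any amount of pure leverage, subject to a condition on multiplicities. The condition even admits some means whose dominant behavior is oscillatory.

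Secondly, Section 3 proves a converse. If no dominant root lies in $[0,1]$, then the whole stationarity region is bounded. The bound is uniform over all patterns of zero, small and large volatility coefficients.

Thirdly, Section 4 returns to strictly positive coefficients and determines how fast the critical leverage grows as pure leverage is approached.

Section 5 gives examples, and Section 6 states the cases that remain open. Proofs are in the Appendix. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\ln^+x=\max\{0,\ln x\}$. Inequalities between vectors are componentwise.

## 2 Stationarity under pure leverage

Let $Y_t=(y_t,\ldots,y_{t-p+1})'$, $\alpha=(\alpha_1,\ldots,\alpha_p)'$, $\beta_\pm=(\beta_{1\pm},\ldots,\beta_{p\pm})'$ and $\beta=(\beta_+',\beta_-')'$. We consider solutions in which $\eta_t$ is independent of $\{y_s:s<t\}$, so that $\{Y_t\}$ is a Markov chain.

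**Assumption 1.** The $\eta_t$ are i.i.d. with mean zero and variance one. Their density $f$ is bounded, continuous and positive on $\mathbb R$.

Call model (1.1) *stable* if $\{Y_t\}$ is geometrically ergodic and its unique strictly stationary solution has $E|y_t|^\kappa<\infty$ for some $\kappa>0$. Call it *explosive* if $\liminf_{t\to\infty}t^{-1}\ln\|Y_t\|>0$ almost surely from every initial state. An explosive model has no strictly stationary solution. None of the conditions or bounds below depends on $\omega$.

Let $\phi(s)=s^p-\alpha_1s^{p-1}-\cdots-\alpha_p$, and let $\rho$ be the largest modulus of its roots. Roots of modulus $\rho$ are called *dominant*. Denote by $m(\lambda)$ the multiplicity of $\lambda$, with $m(\lambda)=0$ if $\lambda$ is not a root, and define
$$
d=\sum_{|\lambda|=\rho}\{m(\lambda)-m(\rho)\}^+ .
$$
Some of the results use the following condition.

**Assumption 2.** The number $\rho$ lies in $(0,1]$ and is a simple root of $\phi$, and there is no other dominant root.

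**Theorem 1.** *Suppose that Assumption 1 holds, $\rho<1$ and $\beta_+=0$. Then model (1.1) is stable in each of the following cases:*

*(i) $\phi(\rho)=0$, $d\le1$, and $\beta_-\in(0,\infty)^p$ is arbitrary;*

*(ii) Assumption 2 holds, and $\beta_-\in[0,\infty)^p$ is arbitrary.*

*In both cases the model is also stable at all admissible values of $(\alpha,\beta)$ sufficiently near the given one.*

The mechanism is as follows. A large negative value produces a burst of volatility, and the burst may leave the process in a state from which the autoregression decays without changing sign. If $d=0$, there is an open cone of such states, and one visit to it removes a shock of any size. If $d=1$, the sign almost surely changes again, but the waiting time has infinite mean. The decay accumulated while waiting then outweighs any fixed leverage.

Part (ii) allows the volatility to have a lower order than the mean. The last assertion gives stable models with all coefficients positive and $\|\beta_-\|$ arbitrarily large. These models satisfy the stationarity and moment assumption used for inference by Tan and Zhu (2020).

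**Remark 1.** The link between positive dominant roots and positive solutions of linear recurrences is classical; see Bell and Gerhold (2007). The excess multiplicities in $d$ also govern the probability that an explosive Gaussian autoregression stays positive (Dembo, Ding and Yan, 2019, Theorem 1.1(d)). The volume bound (A.5) is a simple deterministic counterpart of their result.

## 3 Boundedness of the stationarity region

For given $\alpha$ and $\omega$, let $\mathcal S(\alpha)$ be the set of $\beta\in[0,\infty)^{2p}$ for which model (1.1) has a strictly stationary solution.

**Theorem 2.** *Suppose that Assumption 1 holds, and that $\phi(\rho)\ne0$ or $\rho>1$. Then there is $B<\infty$, depending only on $\alpha$ and $f$, such that model (1.1) is explosive whenever $\|\beta\|\ge B$.*

The polynomial $\phi$ may have a positive root just below $\rho$. The process can then stay positive for a long time, during which a large $\beta_{j-}$ has no effect. State-dependent noise can also slow the growth of the oscillating component that would end such a period. The main step of the proof shows that this slowing is negligible when one coefficient is large, whatever the others are.

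**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) Let the dominant roots consist of one simple real root or one simple conjugate pair, as is true for Lebesgue-almost every $\alpha\in\mathbb R^p$. Then $\mathcal S(\alpha)$ is unbounded if and only if there is a dominant root in $[0,1]$.*

*(ii) Let $\rho<1$, and let either $p\le3$ or all dominant roots be simple. Then the following are equivalent: (a) $\phi(\rho)=0$; (b) the model is stable for $\beta_+=0$ and every $\beta_-\in(0,\infty)^p$; (c) $\mathcal S(\alpha)$ is unbounded.*

The region $\mathcal S(\alpha)$ depends on the innovation distribution, but under the conditions of Corollary 1 its boundedness does not. The unit root case of part (i) uses Theorem 3 below.

## 4 The critical leverage

Fix $u,v\in(0,\infty)^p$, and consider
$$
\beta_+=\epsilon u,\qquad \beta_-=bv,\qquad \epsilon,b>0 .
$$
Since stability need not be monotone in $b$, we define two critical values,
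$$
\underline b(\epsilon)=\sup\{B:\text{stable for all }0<b\le B\},\qquad 
\overline b(\epsilon)=\inf\{B:\text{explosive for all }b\ge B\}.
$$
For real controls $h_1,\ldots,h_n$, let
$$
\zeta_t=\rho^t\quad(t\le0),\qquad \zeta_t=\sum_{i=1}^p(\alpha_i+h_tu_i)\zeta_{t-i}\quad(1\le t\le n).\tag{4.1}
$$
For $\tau>0$, the least cost of changing the sign of this path is
$$
I_\tau=\inf\Big\{\sum_{t=1}^n|h_t|^\tau:\ n\ge1,\ \zeta_n\le0\Big\}.
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $a_\epsilon=1$ if $\rho<1$, and $a_\epsilon=\epsilon^2$ if $\rho=1$.*

*(i) There are $c,C>0$ such that, for all sufficiently small $\epsilon$,*
$$
\frac{c\,a_\epsilon}{P(|\eta_1|>c/\epsilon)}\le\ln\underline b(\epsilon)\le\ln\overline b(\epsilon)\le\frac{C}{P(\eta_1<-C/\epsilon)} .
$$

*(ii) If $-\ln f(x)\sim\mu|x|^\tau$ as $|x|\to\infty$ for some $\mu,\tau>0$, then $0<I_\tau<\infty$ and*
$$
\lim_{\epsilon\to0}\epsilon^\tau\ln\ln\underline b(\epsilon)=\lim_{\epsilon\to0}\epsilon^\tau\ln\ln\overline b(\epsilon)=\mu I_\tau .
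$$

For normal innovations, both critical values are
$$
\exp\exp\left\{\frac{I_2+o(1)}{2\epsilon^2}\right\}.
$$
For standardized Laplace innovations, the inner exponent becomes $\{\sqrt2I_1+o(1)\}/\epsilon$. For standardized Student $t_\nu$ innovations, part (i) shows that the logarithms of both critical values have exact order $\epsilon^{-\nu}$ when $\rho<1$. The limit in part (ii) does not involve $v$, so it is unaffected by how the leverage is spread over the lags.

## 5 Examples

*Order one.* For positive volatility coefficients, the exponent of Cline and Pu (2004, Example 4.1) has the sign of
$$
P(\alpha_1+\beta_{1+}\eta_1<0)\,E\ln|\alpha_1-\beta_{1-}\eta_1|+P(\alpha_1-\beta_{1-}\eta_1<0)\,E\ln|\alpha_1+\beta_{1+}\eta_1| .
$$
With normal innovations and $\beta_{1+}=0.1$, the critical $\beta_{1-}$ is about $2.8$ when $\alpha_1=-0.5$, and about $\exp(1.2\times10^6)$ when $\alpha_1=0.5$. Theorems 2 and 3 extend this contrast to orders where no such formula is available.

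*Order two.* Inside the stationarity triangle of the AR(2) model, $\mathcal S(\alpha)$ is unbounded exactly when $\alpha_1\ge0$ and $\alpha_1^2+4\alpha_2\ge0$.

*An oscillating mean.* For $\alpha=(-1/2,1/4,1/8)'$, we have $\phi(s)=(s-1/2)(s+1/2)^2$ and $d=1$. Almost every solution of the noiseless recursion eventually alternates in sign. Nevertheless, the pure leverage model is stable for all $\beta_-\in(0,\infty)^3$. Moving the double root to the left by any amount makes $\mathcal S(\alpha)$ bounded.

*Positive coefficients.* If all $\alpha_i>0$ and $\sum_i\alpha_i\le1$, Assumption 2 holds by the Perron–Frobenius theorem. For $u=\alpha$, the path (4.1) first becomes nonpositive when some $h_t\le-1$. Hence $I_\tau=1$ at every order.

*The S&P500 fit.* The point estimates of Tan and Zhu (2020) give $\phi(s)=s^4+0.080s^3-0.034s^2-0.003s+0.014$. This polynomial has no positive root, so Theorem 2 applies to their fitted mean.

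## 6 Conclusion and discussion

For almost every conditional mean, the position of the dominant root decides whether the asymmetric linear DAR model admits arbitrarily large leverage. When it does, the stationarity region extends far beyond any condition that treats the two signs by their worst case.

Two exceptional families are not classified here. In the first, $\rho<1$ is a root and $d\ge2$, which requires $p\ge4$ and a repeated dominant root. We expect $\mathcal S(\alpha)$ to be bounded there, but have not proved it. In the second, $\rho=1$ is a root that is repeated or shares the unit circle with other roots. Both families have Lebesgue measure zero.

## Appendix: Technical proofs

This appendix proves Theorems 1–3 and Corollary 1 through Lemmas 1–6, with Assumption 1 in force. Positive constants $c$ and $C$ may change from line to line. They may depend on $\alpha$, $f$ and quantities declared fixed, but not otherwise on $\omega$, $\beta$ or the initial state. A subscript $x$ on $P$ or $E$ gives the initial state, and $\mathcal F_t=\sigma(\eta_1,\ldots,\eta_t)$.

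We use two standard results.

- **Drift criterion** (Meyn and Tweedie, 1993, Theorems 14.0.1 and 15.0.1). Let $P$ be an irreducible aperiodic kernel. Suppose that $PV\le\theta V+C$, where $\theta<1$ and $V\ge1$ has small sublevel sets. Then the chain is geometrically ergodic, and $V$ is integrable under its stationary law.
- **Pringsheim's theorem.** A power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.

Let $A$ be the companion matrix with first row $\alpha'$, let $e_1=(1,0,\ldots,0)'$, and let $\sigma^*(x)=\sum_i(\beta_{i+}x_i^+-\beta_{i-}x_i^-)$. Then $Y_t=AY_{t-1}+\sigma_t\eta_te_1$ with $\sigma_t=\omega+\sigma^*(Y_{t-1})$. The chain obtained by setting $\omega=0$ is denoted by $Y_t^*$, with first coordinate $y_t^*$. It is positively homogeneous in its initial state. With $w_t(x)=e_1'A^tx$ and $\psi_t=w_t(e_1)$, we have, for $Y_0=x$,
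$$
y_t=w_t(x)+\sum_{s=1}^t\psi_{t-s}\sigma_s\eta_s .\tag{A.1}
$$
Fix a dominant root $\lambda$, write $\phi(s)/(s-\lambda)=\sum_{i=1}^p\ell_is^{p-i}$, and set $z(x)=\sum_i\ell_ix_i$. Comparing coefficients gives $z(e_1)=1$ and $z(Ax)=\lambda z(x)$. Hence
$$
z(Y_n)=\lambda^nz(x)+\sum_{t=1}^n\lambda^{n-t}\sigma_t\eta_t .\tag{A.2}
$$

Under Assumption 2 we have $\lambda=\rho$. The vector $\xi=(\rho^{p-1},\ldots,1)'/\phi'(\rho)$ is then positive, with $A\xi=\rho\xi$ and $z(\xi)=1$. Put $x_\perp=x-z(x)\xi$, and choose a norm $|\cdot|_0$ on $\ker z$ such that $|Ax|_0\le r_0|x|_0$ there, with $r_0<\rho$. The open cones
$$
U_\delta=\{x:|x_\perp|_0<\delta z(x)\}
$$
shrink to the ray through $\xi$ as $\delta\to0$. We always take $\delta$ small enough that $U_\delta\subset(0,\infty)^p$. The gap $r_0<\rho$ gives two properties.

- **(U1)** If $z(x)>0$, then $A^tx\in U_\delta$ for all large $t$, uniformly over $z(x)\ge c\|x\|$. If $z(x)<0$, then $w_t(x)<0$ for all large $t$.
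- **(U2)** There is $h_0=h_0(\delta)>0$ such that $Ax+he_1\in U_\delta$ whenever $x\in U_\delta$ and $|h|\le h_0\|x\|$.

### A.1 Proof of Theorem 1

The first lemma shows that the model is stable if bursts of volatility are followed by sufficiently long quiet periods.

**Lemma 1.** *Suppose either that (a) $\rho<1$ and $a=1$, or that (b) Assumption 2 holds with $\rho=1$ and $a=(\min_i\min\{1,\beta_{i+},\beta_{i-}\})^2>0$. There are $\gamma,c_0>0$, depending only on $\alpha$ and $f$, with the following property. Let $\mathcal A=\{x:\sigma^*(x)>\gamma\|x\|\}$. Suppose that an integer $L\ge1$ and numbers $q_j\in[0,1]$ satisfy*
$$
P_x(Y_t^*\notin\mathcal A\text{ for }L\le t\le L+j)\ge q_j\qquad(x\in\mathcal A,\ j\ge0),\tag{A.3}
$$
*and that $L\ln(2+\|\beta\|_1)\le c_0a\sum_jq_j$. Then the model is stable at $(\alpha,\beta)$ and at all admissible parameters near it.*

*Proof.* We first find a norm $|\cdot|_*$ such that, for $|x|_*=1$,
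$$
E_x\ln|Y_1^*|_*\le-ca+C\ln(2+\|\beta\|_1)\mathbf 1(x\in\mathcal A).\tag{A.4}
$$
Expectations of logarithms may equal $-\infty$. For $x\in\mathcal A$, (A.4) holds in any norm, by Jensen's inequality and $a\le1$. So let $x\notin\mathcal A$.

In case (a), take a norm in which $A$ has operator norm $r<1$. Then $E_x|Y_1^*|_*\le r+C\gamma<1$ for small $\gamma$, which gives (A.4).

In case (b), take $|x|_*=\max\{|z(x)|,|x_\perp|_0\}$. Write $s=\sigma^*(x)$, so that $c\sqrt a\le s\le C\gamma$. Then
$$
|Y_1^*|_*\le\max\{|z(x)+s\eta_1|,\ r_0+Cs|\eta_1|\}\le1+Cs|\eta_1| .
$$
Fix $\delta\in(0,1/2]$ with $r_0+C\delta\le1-\delta$, and choose $\varsigma=\pm1$ with $\varsigma z(x)\ge0$. On $\{s|\eta_1|\le\delta\}$, the maximum is at most $1+\varsigma s\eta_1$. Using $E\eta_1=0$, $E\eta_1^2=1$ and $\ln(1+t)\le t-t^2/4$ for $|t|\le1/2$, we get
$$
E_x\ln|Y_1^*|_*\le-\frac{s^2}4+Cs^2E\{\eta_1^2\mathbf 1(s|\eta_1|>\delta)\}\le-\frac{s^2}8
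$$
for small $\gamma$. This proves (A.4).

Next, let $N_n=\#\{0\le t<n:Y_t^*\in\mathcal A\}$. Count the pairs $(t,j)$, with $0\le t<n$ and $0\le j\le J$, such that $Y_t^*\in\mathcal A$ and the chain avoids $\mathcal A$ during $[t+L,t+L+j]$. Their expected number is at least $E_xN_n\sum_{j\le J}q_j$. For such a pair, the last visit to $\mathcal A$ up to time $t+L+j$ lies in $[t,t+L-1]$. Thus each value of $t+L+j$ arises from at most $L$ pairs, and
$$
E_xN_n\sum_{j\le J}q_j\le L(n+L+J).
$$
Hence $\limsup_nE_xN_n/n\le L/\sum_jq_j$ for every $x$. Sum (A.4) along the chain and take $c_0$ small. It follows that every $x$ with $|x|_*=1$ has some $n(x)$ with $E_x\ln|Y_{n(x)}^*|_*<0$.

For an integrable $X\ge0$, $(EX^\kappa-1)/\kappa$ decreases to $E\ln X$ as $\kappa\downarrow0$. Therefore $E_x|Y_{n(x)}^*|_*^\kappa<1$ for all small $\kappa$. For fixed time and $\kappa\le1$, this expectation is continuous in $(x,\alpha,\beta)$. By compactness of the unit sphere, there are $\kappa\in(0,1]$, $\theta<1$ and $\bar n$ such that
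$$
\min_{1\le n\le\bar n}E_x|Y_n^*|_*^\kappa\le\theta
$$
for all $|x|_*=1$ and all nearby parameters. Put $\nu_n=\sup_{|x|_*=1}E_x|Y_n^*|_*^\kappa$. Homogeneity and the Markov property give $\nu_n\le\theta\max_{1\le j\le\bar n}\nu_{n-j}$ for $n\ge\bar n$. So $\nu_N<1$ for some $N\ge p$.

Finally, drive $Y_t$ and $Y_t^*$ by the same innovations from the same state. Since $\sigma^*$ is Lipschitz,
$$
|Y_t-Y_t^*|_*\le C(1+\|\beta\|_1|\eta_t|)\,|Y_{t-1}-Y_{t-1}^*|_*+C\omega|\eta_t| .
$$
Consequently $E_x|Y_N|_*^\kappa\le\nu_N|x|_*^\kappa+D$, where $D<\infty$ does not depend on $x$. The $p$-step transition density of $\{Y_t\}$ is positive and jointly continuous. Hence $\{Y_{nN}\}$ is irreducible and aperiodic, and its compact sets are small. The drift criterion applies to it with $V=1+|x|_*^\kappa$. Its stationary law is unique, and so is also stationary for $\{Y_t\}$. The total variation distance to this law is nonincreasing in $t$, so $\{Y_t\}$ is geometrically ergodic. ∎

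**Lemma 2.** *Fix $v\in(0,\infty)^p$, and let $\gamma$ and $\mathcal A$ be as in Lemma 1. Let $\beta_-=bv$ and $\|\beta_+\|_1\le\gamma/2$. If $\mathcal A$ is nonempty, then $b\ge b_0:=\gamma/(2\|v\|_1)$. Moreover, for every $x\in\mathcal A$ and every Borel cone $\mathcal C$,*
$$
P_x(Y_{p+1}^*\in\mathcal C)\ge c\operatorname{Leb}\{\mathcal C\cap(0,1)^p\},
$$
*where $c>0$ does not depend on $b$ or $\beta_+$.*

*Proof.* The first claim follows from $\sigma^*(x)\le(\gamma/2+b\|v\|_1)\|x\|$.

For $x\in\mathcal A$, the event $\{y_1^*\le-\|x\|\}$ has probability at least $P\{\eta_1<-(1+\|\alpha\|_1)/\gamma\}>0$. On this event put $H=b|y_1^*|$, so that $\|Y_1^*\|=H/b\le H/b_0$. Let $2\le t\le p+1$, and suppose that $y_2^*,\ldots,y_{t-1}^*\in(0,H)$. Then $\|Y_{t-1}^*\|\le CH$. The negative coordinates of $Y_{t-1}^*$ have size at most $H/b$, and one of them is $y_1^*$. Thus
$$
v_{t-1}H\le\sigma^*(Y_{t-1}^*)\le CH .
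$$
Since $f$ is positive and continuous, the conditional density of $y_t^*/H$ is bounded below on $(0,1)$. Hence the conditional density of $Y_{p+1}^*/H$ given $y_1^*$ is bounded below on $(0,1)^p$. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to establish (A.3) with $\sum_jq_j=\infty$.

(i) Let $\mathcal C_j=\{x\in(0,\infty)^p:w_t(x)\ge0\text{ for }1\le t\le j\}$. We claim that
$$
\operatorname{Leb}\{\mathcal C_j\cap(0,1)^p\}\ge c/(p+j).\tag{A.5}
$$
This is trivial if $\rho=0$, so let $\rho>0$ and $m=m(\rho)$.

The real sequences $(g_n)_{n\ge1}$ with $g_n=\sum_i\alpha_ig_{n-i}$ for $n>p$ correspond linearly and bijectively to $x=(g_p,\ldots,g_1)'$, and $w_t(x)=g_{p+t}$. A basis is given by real and imaginary parts of the sequences $n^k\lambda^n$, for nonzero roots $\lambda$ and $k<m(\lambda)$, together with $\mathbf 1(n=k)$ for $1\le k\le m(0)$. One basis element is $g_n^\circ=n^{m-1}\rho^n$. Nonreal roots come in pairs and $d\le1$. Therefore every other element is bounded in absolute value by $Cg_n^\circ$, with the possible exception of $n^m(-\rho)^n$.

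Choose the coefficient of $g^\circ$ in $[1,2]$. Choose that of the exceptional element, if present, with absolute value at most $1/\{2(p+j)\}$, and all others with absolute value at most $1/(2pC)$. Then $g_n>0$ for $1\le n\le p+j$. These boxes of coefficients are bounded uniformly in $j$ and have volume at least $c/(p+j)$. A fixed rescaling proves (A.5).

Since $\beta_+=0$, the function $\sigma^*$ vanishes on $[0,\infty)^p$. A chain $Y^*$ that enters $\mathcal C_j$ therefore follows $x\mapsto Ax$ and avoids $\mathcal A$ for $j$ further steps. Lemma 2, with $v=\beta_-$ and $b=1$, gives (A.3) with $L=p+1$ and $q_j=c/(p+j)$.

(ii) Fix $\beta_-$ and a cone $U_\delta$. As $z(e_1)=1$, (U1) gives $L$ with $A^{L-1}e_1\in U_\delta$. For $x\in\mathcal A$ and $\eta_1\ge H$, the vector $Y_1^*/\{\sigma^*(x)\eta_1\}$ is within $C/(\gamma H)$ of $e_1$. By continuity and homogeneity, if $H$ is large, the event
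$$
\{\eta_1\ge H,\ |\eta_t|\le1/H\text{ for }2\le t\le L\}
$$
implies $Y_L^*\in U_\delta$ for every $x\in\mathcal A$. The cone $U_\delta$ is invariant under $A$, and $\sigma^*=0$ on it. Hence (A.3) holds with $q_j$ equal to a positive constant. ∎

### A.2 Proof of Theorem 2

We need a bound on cancellation, a criterion for explosion, and a decay bound for nonnegative solutions of the noiseless recursion.

**Lemma 3.** *Let $Z=w+\sum_{t=1}^ng_t\eta_t$ and $M=\max\{|w|,|g_1|,\ldots,|g_n|\}$, where $w\in\mathbb C$ is constant.*

*(i) If the $g_t\in\mathbb C$ are constants and $M>0$, then $P(|Z|\le\delta M)\le Cn\delta^{1/2}$ for all $\delta>0$. Consequently $E\ln^+(M/|Z|)\le2\ln n+C$.*

*(ii) If each $g_t\in\mathbb C$ is $\mathcal F_{t-1}$-measurable, then $|Z|\ge e^{-\chi}M$ for a random variable $\chi\ge0$ with $E\chi^2\le Cn^2$.*

*Here $C$ depends only on $\sup f$.*

*Proof.* (i) We may take $M=1$ and $\delta\le1/4$. If some $|g_t|\ge\delta^{1/2}$, condition on the other innovations. The event then confines $\eta_t$ to an interval of length at most $2\delta^{1/2}$. Otherwise $|w|=1$, and the event implies $|\sum_tg_t\eta_t|\ge1/2$, which has probability at most $2n\delta^{1/2}$. Integrating the tail bound gives the second assertion.

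(ii) Let $Z_t=w+\sum_{s\le t}g_s\eta_s$. Part (i) with $n=1$, applied conditionally on $\mathcal F_{t-1}$, gives $|Z_t|\ge e^{-\chi_t}\max\{|Z_{t-1}|,|g_t|\}$ with $\chi_t\ge0$ and $E\chi_t^2\le C$. Take $\chi=\sum_t\chi_t$. ∎

**Lemma 4.** *Let $\rho>0$, and fix $K\ge0$ and $n\ge1$. For $z(x)\ne0$, define*
$$
W(x)=(K+1)\ln|z(x)|-K\ln\|x\|,\qquad \Delta_n=W(Y_n)-W(x),\qquad S_n=\max_{1\le t\le n}\sigma_t,
$$
*where $Y_0=x$.*

*(i) We have $\Delta_n\ge\ln^+\{S_n/|z(x)|\}-\chi$, where $\chi\ge0$ and $E\chi^2\le C_n$. The constant $C_n$ does not depend on $x$, $\omega$ or $\beta$.*

*(ii) If there is $M<\infty$ such that $E_x\min\{\Delta_n,M\}\ge1$ whenever $z(x)\ne0$, then the model is explosive.*

*Proof.* (i) Write $\Lambda=\ln^+\{S_n/|z(x)|\}$. By (A.2) and Lemma 3(ii),
$$
\ln|z(Y_n)/z(x)|\ge\Lambda-\chi-C_n .
$$
Also $\|Y_n\|\le C_n(\|x\|+S_n)(1+\sum_{t\le n}|\eta_t|)$ and $|z(x)|\le C\|x\|$. Thus
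$$
\ln(\|Y_n\|/\|x\|)\le\Lambda+C_n+\ln\Big(1+\sum_{t\le n}|\eta_t|\Big).
$$
Combining the two bounds with weights $K+1$ and $-K$ proves (i).

(ii) From any initial state, $z(Y_t)\ne0$ almost surely for all $t\ge1$. Fix $1\le t_0\le n$. The increments of $W(Y_{t_0+kn})$, truncated above at $M$, have conditional means at least one. By (i), their second moments are bounded. The martingale strong law gives $\liminf_kW(Y_{t_0+kn})/k\ge1$ almost surely. Since $W(x)\le\ln\|x\|+C$, the model is explosive. ∎

**Lemma 5.** *If $\phi(\rho)\ne0$, there are $r\in(0,\rho)$ and $C$ such that, for every $n$, the inequalities $w_1(x),\ldots,w_n(x)\ge0$ imply $\|A^nx\|\le Cr^n\|x\|$.*

*Proof.* Note that $\rho>0$. Let $\rho_+<\rho$ be the largest positive root, or zero if there is none, and fix $r\in(\rho_+,\rho)$. Let $\mathcal P=\{x:w_t(x)\ge0\text{ for all }t\ge1\}$.

The series $\sum_{t\ge1}w_t(x)s^t$ is a rational function with poles only at reciprocals of roots of $\phi$. By Pringsheim's theorem, $\limsup_t\|A^tx\|^{1/t}\le\rho_+$ for $x\in\mathcal P$. Apply this to a basis of the span of $\mathcal P$ chosen from $\mathcal P$. We obtain $k$ such that $\|A^kx\|<r^k$ for all unit vectors in $\mathcal P$.

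By compactness, there is $l\ge k$ such that the same inequality holds for all unit vectors with $w_1(x),\ldots,w_l(x)\ge0$. Apply it, after normalization, to $x,A^kx,A^{2k}x,\ldots$ until fewer than $l$ steps remain. The remaining steps contribute a bounded factor. ∎

*Proof of Theorem 2.* If $\rho>1$, take $K=0$ and $G=\ln\rho$. Otherwise take $r$ from Lemma 5, and choose $K$ so large that $G=(K+1)\ln\rho-K\ln r>0$. Fix an integer $n$, whose size is specified at the end. In this proof, constants written $C$ do not depend on $n$.

Suppose that the theorem fails. By Lemma 4(ii), for each $k\ge1$ there are $\omega$, $\beta$ and $x$ with $\|\beta\|\ge k$, $z(x)\ne0$ and
$$
E_x\min\{\Delta_{n+p},k\}<1.\tag{A.6}
$$
We suppress the index $k$. All limits and stochastic orders refer to $k\to\infty$, and we pass to subsequences freely. Rescaling $x$ and $\omega$ together, we may assume $|z(x)|=1$. Replacing $(y_t,\eta_t)$ by $(-y_t,-\eta_t)$ exchanges $\beta_+$ and $\beta_-$, and leaves $W$ and the constants in Lemmas 3–5 unchanged. So we may also assume that $\beta_{j-}\to\infty$ for a fixed $j$.

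*Step 1: some volatilities vanish.* By (A.6) and Lemma 4(i), $E\min\{\ln^+S_{n+p},k\}$ is bounded. Hence $S_{n+p}=O_p(1)$. Write $w_t=w_t(x)$. From $\sigma_{t+j}\ge\beta_{j-}|y_t^-|$ and (A.1),
$$
y_t^-=o_p(1),\qquad y_t-w_t=O_p(1),\qquad 1\le t\le n.\tag{A.7}
$$
We may therefore assume that each of $w_1,\ldots,w_n$ either is bounded or tends to $+\infty$. Let $\mathcal B$ be the set of indices of the first kind, and let
$$
\mathcal T=\{1\le s\le n:\ \psi_{t-s}\ne0\text{ for some }t\in\mathcal B\text{ with }t\ge s\}.
$$
We claim that
$$
\sigma_s=o_p(1)\qquad\text{for }s\in\mathcal T.\tag{A.8}
$$
Fix $t\in\mathcal B$, and put $M_s=w_t+\sum_{i=1}^s\psi_{t-i}\sigma_i\eta_i$ for $0\le s\le t$. Each $M_s$ is $O_p(1)$, and $M_t^-=o_p(1)$. Suppose that $M_s^-=o_p(1)$ and $\psi_{t-s}\ne0$. On $\{M_{s-1}\le H,\ \sigma_s\ge\delta\}$, the conditional probability of $M_s\le-1$ has a positive lower bound that does not depend on $k$. Thus $P(M_{s-1}\le H,\ \sigma_s\ge\delta)\to0$ for all $H,\delta>0$, and so $\sigma_s=o_p(1)$. Whether or not $\psi_{t-s}=0$, it follows that $M_{s-1}^-=o_p(1)$. Backward induction proves (A.8).

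*Step 2: the other volatilities are asymptotically exogenous.* Define $\hat y_t=y_t$ for $t\le0$. For $1\le t\le n$, define recursively
$$
\hat\sigma_t=\omega+\sigma^*(\hat y_{t-1},\ldots,\hat y_{t-p}),\qquad 
\hat y_t=w_t+\mathbf 1(t\in\mathcal B)\sum_{s=1}^t\psi_{t-s}\hat\sigma_s\eta_s .
$$
By the definition of $\mathcal T$, every $\hat\sigma_t$ is a function of $\{\eta_s:s\in\mathcal T\}$ alone.

We show by induction that $\hat\sigma_t/\sigma_t$ and $\hat y_t/y_t$ tend to one in probability. Suppose this holds before time $t$. The volatility is a sum of nonnegative terms, each of which changes by a factor $1+o_p(1)$. Hence $\hat\sigma_t/\sigma_t\to_p1$, regardless of the size of $\beta$. If $t\notin\mathcal B$, then $\hat y_t/y_t=w_t/y_t\to_p1$ by (A.7). If $t\in\mathcal B$, then Lemma 3(ii), applied to (A.1), gives
$$
|\hat y_t-y_t|\le o_p(1)\max_{s\le t}|\psi_{t-s}|\sigma_s=o_p(1)\,|y_t| .
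$$
This completes the induction.

By (A.2) and (A.8), we now have $\lambda^{-n}z(Y_n)=Z+o_p(1)$, where
$$
Z=z(x)+\sum_{1\le s\le n,\ s\notin\mathcal T}\lambda^{-s}\hat\sigma_s\eta_s .
$$
Conditionally on $\{\eta_s:s\in\mathcal T\}$, the coefficients in $Z$ are constants. Lemma 3(i) shows that $R=\ln^+(1/|Z|)$ satisfies $ER\le2\ln n+C$. In particular $1/|Z|=O_p(1)$, and
$$
\ln|z(Y_n)|\ge n\ln\rho-R-o_p(1).\tag{A.9}
$$

*Step 3: the norm decays faster.* This step is needed only when $K>0$. We have $\|x\|\ge c$, and we may assume that $x/\|x\|\to x^0$ and that $\|x\|$ is either bounded or divergent. If it is bounded, then $\mathcal B=\mathcal T=\{1,\ldots,n\}$, because $\psi_0=1$. In both cases, therefore, $S_n=o_p(\|x\|)$.

It follows that $Y_t/\|x\|\to_pA^tx^0$ for $t\le n$. By (A.7), $w_1(x^0),\ldots,w_n(x^0)\ge0$. Lemma 5 yields
$$
\ln(\|Y_n\|/\|x\|)\le n\ln r+C+o_p(1).\tag{A.10}
$$

*Step 4: contradiction.* Combine (A.9) and (A.10), and apply Lemma 4(i) conditionally to the last $p$ steps. This gives
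$$
\Delta_{n+p}\ge nG-\widetilde R-o_p(1),\qquad \widetilde R\ge0,\qquad E\widetilde R\le2(K+1)\ln n+C .
$$
By Lemma 4(i), the negative part of $\Delta_{n+p}$ is bounded in $L^2$. Its expectation over the event that the $o_p(1)$ term exceeds one therefore tends to zero. Hence
$$
\liminf_kE_x\min\{\Delta_{n+p},nG\}\ge nG-2(K+1)\ln n-C .
$$
Since $C$ does not depend on $n$, we could have chosen $n$ at the outset so that the right side exceeds one. This contradicts (A.6). ∎

### A.3 Proof of Theorem 3

Assumption 2 is in force, and we write $I=I_\tau$. A *path* from $x$ is a sequence
$$
X_0=x,\qquad X_t=AX_{t-1}+h_t(u'X_{t-1})e_1 .
$$
Its *values* are $e_1'X_t$, and its *cost* is $\sum_t|h_t|^\tau$. Paths are homogeneous in $x$, and (4.1) is the path from a positive multiple of $\xi$. While $Y^*$ stays in $[0,\infty)^p$, it is a path with $h_t=\epsilon\eta_t$. The argument adapts the exit-time method of Freidlin and Wentzell (2012, Chapter 4). Lemmas 2 and 4 supply the uniformity in $b$ that is needed here.

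**Lemma 6.** *(i) $0<I<\infty$.*

*(ii) For $0<J<I$, there are a cone $U=U_\delta$ and an integer $n$ such that every path from $U$ of length $n$ and cost at most $J$ stays in $(0,\infty)^p$ and has $X_t\in U$ for some $1\le t\le n$.*

*(iii) For $J>I$ and every nonzero $x\ge0$, there is a path from $x$, of some length $n$ and cost less than $J$, with $X_0,\ldots,X_{n-1}\ge0$ and $e_1'X_n<0$.*

*Proof.* (i) By (U2), a path from $\xi$ stays positive while $|h_t|\le h_0/\|u\|_1$. One sufficiently negative control makes its value negative.

(ii) Put $\iota=(I-J)/3$. For paths from $\xi$, the map from $(h_1,\ldots,h_p)$ to the first $p$ values has a triangular Jacobian at zero, with diagonal entries $u'A^{t-1}\xi>0$. Hence, for small $\delta$, every point of $U=U_\delta$ is a positive multiple of a point reached from $\xi$ at cost less than $\iota$. By the definition of $I$, every path from $U$ of cost at most $J+2\iota$ stays positive.

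Let $x$ be reached from $U$ at cost at most $J$. Continue the path with the control $-\iota^{1/\tau}$, followed by zeros. It stays positive forever, so (U1) gives $\rho z(x)-\iota^{1/\tau}u'x\ge0$. Since $x>0$, we obtain $z(x)\ge c\|x\|$.

By (U1), some power $A^L$ maps the compact set $\{x:\|x\|=1,\ z(x)\ge c\}$ into the open set $U$. By uniform continuity, there is $\iota_0>0$ such that every path from this compact set of length $L$ and cost at most $\iota_0$ ends in $U$. Take $n=L\lceil J/\iota_0\rceil$. At least one of the consecutive blocks of length $L$ has cost at most $\iota_0$, and the path is in $U$ at the end of that block.

(iii) Take a path from $\xi$ of cost less than $J$ that reaches a nonpositive value, and stop it at the first such value. Lowering its last control slightly makes this value negative. By continuity, the same controls produce a negative value from every point of some $U_\delta$.

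For nonzero $x\ge0$ we have $u'x>0$, so an arbitrarily cheap first control makes $z(X_1)\ne0$. By (U1), zero controls then lead either to a negative value or into $U_\delta$. In the latter case, apply the controls just constructed. Stop at the first negative value. ∎

*Proof of Theorem 3.* Clearly $\underline b(\epsilon)\le\overline b(\epsilon)$.

*Lower bounds.* Let $\epsilon\|u\|_1\le\gamma/2$, so that $\mathcal A$ contains no nonnegative state. If $\mathcal A$ is empty, Lemma 1 applies with $q_j=1$. Otherwise $b\ge b_0$, and the number $a$ in Lemma 1 is at least $ca_\epsilon$.

Fix a cone $U=U_\delta$. Suppose that, from every point of $U$, the chain $Y^*$ returns to $U$ without leaving $(0,\infty)^p$ with probability at least $1-\pi_\epsilon$. Lemma 2 and the strong Markov property give (A.3) with $L=p+1$ and $q_j=c(1-\pi_\epsilon)^j$. The model is thus stable whenever $\ln(2+\epsilon\|u\|_1+b\|v\|_1)\le ca_\epsilon/\pi_\epsilon$. If $\pi_\epsilon=o(\epsilon^2)$, it follows that, for small $\epsilon$,
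$$
\ln\underline b(\epsilon)\ge ca_\epsilon/\pi_\epsilon .\tag{A.11}
$$
By (U2), we may take $\pi_\epsilon=P(\epsilon\|u\|_1|\eta_1|>h_0)$, which is $o(\epsilon^2)$ because $E\eta_1^2<\infty$. This proves the lower bound in (i).

For (ii), take $0<J<I$ and $0<\mu_1<\mu$, so that $E\exp(\mu_1|\eta_1|^\tau)<\infty$. By Lemma 6(ii), we may take
$$
\pi_\epsilon=P\Big(\epsilon^\tau\sum_{t=1}^n|\eta_t|^\tau>J\Big)\le C\exp(-\mu_1J/\epsilon^\tau).
$$
Use (A.11), and then let $J\uparrow I$ and $\mu_1\uparrow\mu$. This gives $\liminf_{\epsilon\to0}\epsilon^\tau\ln\ln\underline b(\epsilon)\ge\mu I$.

*Upper bounds.* Let $\epsilon\le1\le b$. Suppose that there are $n$ and $c$, not depending on $\epsilon$ or $b$, such that
$$
P_x(S_n\ge cb\|x\|)\ge\tilde\pi_\epsilon\qquad\text{for all }x\ne0\text{ and }\omega>0.\tag{A.12}
$$
Lemma 4(i) with $K=0$ gives $E_x\min\{\Delta_n,\ln b\}\ge\tilde\pi_\epsilon\ln b-C$. By Lemma 4(ii),
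$$
\ln\overline b(\epsilon)\le C/\tilde\pi_\epsilon .\tag{A.13}
$$
We always have $\sigma_1\ge c\epsilon\|x\|$. Thus $\eta_1<-C/\epsilon$ implies $y_1\le-\|x\|$, and then $\sigma_2\ge bv_1\|x\|$. This proves the upper bound in (i).

For (ii), fix $J>I$ and $\mu<\mu_2<\mu_3$, and note that $f(s)\ge c\exp(-\mu_2|s|^\tau)$ on $\mathbb R$. We prove (A.12) with $\tilde\pi_\epsilon=c\exp(-\mu_3J/\epsilon^\tau)$. By scaling, compactness and the monotonicity of $S_n$ in $n$, it suffices to treat $x$ near a given unit vector $x^0$, uniformly in $\omega$. If $x^0$ has a negative coordinate, then $\sigma_1\ge cb\|x\|$ near $x^0$, and there is nothing more to prove.

If $x^0\ge0$, take the path from $x^0$ given by Lemma 6(iii). Put $g_t=h_tu'X_{t-1}$ and
$$
\mathcal E_t=\{|\sigma_s\eta_s-g_s|\le\delta\text{ for all }1\le s\le t\}.
$$
For $\|x-x^0\|\le\delta$, linearity gives $\|Y_t-X_t\|\le C\delta$ on $\mathcal E_t$. Take $\delta$ small. Then $y_n\le-c$ on $\mathcal E_n$, and on $\mathcal E_{t-1}$,
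$$
\sigma_t\ge\epsilon u'Y_{t-1}\ge\epsilon(u'X_{t-1}-C\delta).
$$
On $\mathcal E_{t-1}\cap\{\sigma_t>1\}$, the event $y_t\le-1$ has conditional probability at least $c$.

On $\mathcal E_{t-1}\cap\{\sigma_t\le1\}$, the event $\mathcal E_t$ occurs when $\eta_t$ lies in a certain interval of length at least $2\delta$. If $g_t=0$, this interval contains $[-\delta,\delta]$. If $g_t\ne0$, then $u'X_{t-1}>0$, and for small $\delta$ its points $s$ satisfy
$$
\mu_2|s|^\tau\le\mu_2\left\{\frac{|g_t|+\delta}{\epsilon(u'X_{t-1}-C\delta)}\right\}^\tau\le\frac{\mu_3|h_t|^\tau}{\epsilon^\tau}.
$$
In either case, $\mathcal E_t$ has conditional probability at least $c\exp(-\mu_3|h_t|^\tau/\epsilon^\tau)$.

Backward induction on $t$ now gives
$$
P_x\Big(\min_{1\le t\le n}y_t\le-c\Big)\ge c\exp(-\mu_3J/\epsilon^\tau).
$$
On this event $S_{n+1}\ge cbv_1$, which proves (A.12). Use (A.13), and then let $J\downarrow I$ and $\mu_3\downarrow\mu$. This gives $\limsup_{\epsilon\to0}\epsilon^\tau\ln\ln\overline b(\epsilon)\le\mu I$. ∎

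### A.4 Proof of Corollary 1

(i) If the dominant root lies in $[0,1)$, then $d=0$ and Theorem 1(i) applies. If it equals one, Theorem 3(i) gives $\underline b(\epsilon)\to\infty$, because $P(|\eta_1|>c/\epsilon)=o(\epsilon^2)$. In all other cases Theorem 2 applies.

(ii) Under either hypothesis, $\phi(\rho)=0$ implies $d\le1$. So (a) implies (b) by Theorem 1(i). Clearly (b) implies (c), and (c) implies (a) by Theorem 2. ∎
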